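# Nonstationary Policy Evaluation without Perfect Logging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the offline evaluation of learning algorithms in contextual bandits. The standard method replays logged events to the algorithm by rejection sampling. Dudík, Erhan, Langford and Li (2014) bound the bias of such an evaluator over $T$ steps by $\frac{T(T+1)}2\cdot\frac{\varepsilon}{1-\varepsilon}$, where $\varepsilon$ measures the lack of coverage at acceptance rate $c$. Their theorem requires the exact probability of every logged action. If these probabilities are fitted in a model with $d$ parameters, the usual argument needs on the order of $dT/(c\delta^2)$ events to keep the extra bias below $\delta T$.

We remove the requirement at an additive cost. Our evaluator conditions on a noisy sufficient statistic instead of fitting the past policy. For an unknown softmax policy with regular features, such as log-concave ones, its bias is at most $T(T+1)\varepsilon/2+\delta T$. It uses about $T/c$ events, plus a number that is nearly linear in $d$ and polylogarithmic in $T/\delta$. The general theorem allows arbitrary features of finite variance, a misspecified model, and a past policy that is retrained between epochs. Lower bounds show that neither the dependence on $d$ nor a condition on the features can be avoided. The guarantees are statistical: we do not have an efficient implementation for large $d$.

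## 1. Introduction

In a contextual bandit problem, a decision maker repeatedly sees a context, takes an action, and learns the reward of that action only. A news site choosing articles and a clinic choosing treatments both fit this description. Before deploying a learning algorithm in such a system, one would like to predict its total reward over $T$ steps from existing logs. A learning algorithm is a *nonstationary* policy, because its choices depend on what it has already seen.

The established approach is *replay* (Li et al., 2011), which passes a random selection of logged events to the algorithm so as to imitate a live run. The main theorem of Dudík et al. (2014, Theorem 5.1) bounds the bias incurred by accepting events more often than exact rejection sampling permits. It assumes *perfect logging*: the probability of each logged action must be known exactly. This fails when the weights of a production model have been overwritten, or when the actions were chosen by people.

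The obvious remedy is to estimate the probabilities. But an error in the estimate distorts all $T$ simulated steps in the same way, and a learning algorithm can accumulate the distortion. The resulting guarantee requires a log whose length is the *product* of the horizon and the number of parameters.

In this paper, we show that the *sum* suffices. Rejection sampling remains valid if the action probabilities are replaced by conditional probabilities given a summary of the log. For a softmax policy, there is a summary under which these conditional probabilities are essentially free of the unknown parameter. The main work is to show that conditioning leaves enough randomness in the actions.

Section 2 reviews earlier work. Section 3 presents the evaluator, its bias bound and its sample size. Section 4 gives lower bounds. The longer proofs are in the appendices.

## 2. Prior Work

### 2.1 Replay and Rejection Sampling

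Our evaluator keeps the acceptance step of Dudík et al. (2012, 2014) and changes the probabilities used in it. Later work has sharpened the analysis of approximate rejection sampling (Block and Polyanskiy, 2023; Block and Shetty, 2026) and removed its tuning parameter (Shin, Pang and Jun, 2026). These results need the density ratio, at least up to normalization.

The queue methods of Mandel et al. (2015, 2016) need no action probabilities, but rely on contexts that recur. Praharaj et al. (2026) evaluate adaptive algorithms through a fitted simulator, for bandits without contexts. We know of no earlier additive guarantee for an arbitrary learning algorithm when the action probabilities are unknown and contexts never repeat.

### 2.2 Unknown Action Probabilities

Estimated probabilities are well studied for stationary target policies (Hirano, Imbens and Ridder, 2003; Strehl et al., 2010), including in logistic models of growing dimension (Su et al., 2023). Those analyses control one weighted mean, whereas replay must reproduce the law of a whole history.

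Eliminating a logistic parameter by conditioning on its sufficient statistic is the idea behind the tests and weights of Rosenbaum (1984, 1987). With continuous features, this statistic typically determines all the actions. Barber and Janson (2022) avoid such degeneracy in hypothesis testing by conditioning on a randomly perturbed statistic. We use both ideas.

Our proofs also use the coupling of Mineka (1973), an entropy argument familiar from random walks (Benjamini et al., 2015), and the residual coupling found in speculative sampling (Leviathan, Kalman and Matias, 2023). Theorem 4.1 uses moment matching (Wu and Yang, 2016), which Zeng et al. (2024) applied to treatment effects with discrete covariates.

## 3. Evaluation without Perfect Logging

### 3.1 Problem Definition

Contexts are drawn IID from $D(x)$, there are $K$ actions, and rewards in $[0,1]$ are drawn from $D(r\mid x,a)$. Both distributions are unknown. The target policy $\pi(a\mid x,h)$ may depend arbitrarily on its history $h$ of triples $(x,a,r)$. We wish to estimate
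$$V_{1:T}=\mathbf E_\pi\Big[\sum_{t=1}^T r_t\Big].$$

The log has $n$ rounds, divided into *epochs* whose lengths are fixed in advance. Within an epoch, actions are drawn independently from one exploration policy $\mu(a\mid x)$, which may depend arbitrarily on earlier epochs. Stationary exploration is the case of a single epoch.

The evaluator does not know $\mu$. In each epoch it has a log-linear (softmax) model
$$\mu_\theta(a\mid x)\propto b(a\mid x)\exp\langle\theta,\phi(x,a)\rangle,\qquad \theta\in\mathbb R^d .$$
The base policy $b$ and the features $\phi$ are known, and may also depend on earlier epochs. The model need not contain $\mu$. Perfect logging of a fully adaptive exploration policy is the case $d=0$, $b=\mu$, with epochs of length one.

Replay uses an acceptance multiplier $c\in[c_{\min},1]$. We allow $c$ to be any function of the current simulated history and of the earlier epochs, including the evaluator's coin flips in them. The *bias mass* of Dudík et al. (2014) can be written as
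$$\mathbf E_{x\sim D}\sum_a\big(\pi(a\mid x,h)-\mu(a\mid x)/c\big)_+ .\tag{3.1}$$

### 3.2 Existing Approaches

Suppose that logging is perfect, the log is unlimited, and (3.1) never exceeds $\varepsilon$. Dudík et al. (2014) prove that their evaluator has bias at most
$$\frac{T(T+1)}2\cdot\frac{\varepsilon}{1-\varepsilon}.\tag{3.2}$$
For constant $c$ and small $\varepsilon$, one simulated history consumes $m\approx T/c$ rounds.

Without perfect logging, one can fit $\hat\mu$ on $N$ separate rounds and treat it as the truth. By Pinsker's inequality, this changes the law of the $m$ replayed rounds by at most $\sqrt{m\,\mathbf E\,\mathrm{KL}(\mu\|\hat\mu)/2}$ in total variation. In a regular model with $d$ parameters, the divergence is of order $d/N$. This argument therefore needs $N$ of order $dT/(c\delta^2)$ to certify an extra bias of at most $\delta T$.

### 3.3 A Conditional Replay Evaluator

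The last $2N$ rounds of each epoch form its *reserve* and are never replayed. The other rounds are *working* rounds, and $m$ denotes their total number over all epochs.

---

**Algorithm 1** (conditional replay).

*Input:* the log, $\pi$, $T$, the multiplier $c$, reserve size $N$, noise level $\sigma>0$, slack $\gamma$.

*Initialize:* $h\leftarrow\varnothing$.

For each epoch, number its rounds from $1$ and let $m_e$ be its number of working rounds.

1. Draw $\ell$ uniformly from $\{m_e+N+1,\dots,m_e+2N\}$ and draw $Z\sim\mathcal N(0,I_d)$. Set $S=\sum_{i\le\ell}\phi(x_i,a_i)+\sigma Z$.
2. For $k=1,\dots,m_e$:

   (a) Set $Y_k=S-\sum_{i<k}\phi(x_i,a_i)$ and compute the distribution
$$q_k(a)\ \propto\sum_{a'_k,\dots,a'_\ell:\ a'_k=a}\ \prod_{i=k}^{\ell}b(a'_i\mid x_i)\,\exp\Big(-\frac1{2\sigma^2}\Big\|Y_k-\sum_{i=k}^{\ell}\phi(x_i,a'_i)\Big\|^2\Big).\tag{3.3}$$

   (b) Set $\rho=(1-\gamma)^2c$ and draw $u_k$ uniformly from $[0,1]$.

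   (c) If $|h|<T$ and $u_k\le\rho\,\pi(a_k\mid x_k,h)/q_k(a_k)$, append $(x_k,a_k,r_k)$ to $h$.

*Return:* $h$ and the sum $\hat V$ of its rewards.

---

The algorithm never estimates $\theta$. Since our subject is bias, we omit the doubly robust correction that Dudík et al. use to reduce variance. With perfect logging, $q_k(a_k)$ is the recorded probability, and Step 1 and the reserve are unnecessary.

For features in $\{0,\dots,F\}^d$, equation (3.3) can be evaluated by dynamic programming over at most $(nF+1)^d$ partial sums. In general, the sum has exponentially many terms.

### 3.4 Bias Analysis

**Assumption 3.1.** In every epoch, and for every outcome of the earlier epochs:

(i) The bias mass (3.1) is at most $\varepsilon$ for each $h$ with $|h|<T$ that extends the previously simulated history by fewer than $m_e$ steps.

(ii) Some $\theta$ satisfies $\mathbf E_x\,\mathrm{KL}\big(\mu(\cdot\mid x)\,\|\,\mu_\theta(\cdot\mid x)\big)+\sigma^2\|\theta\|^2/2\le\eta^2$.

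(iii) $\mathbf E_{(x,a)\sim\mu}\|\phi(x,a)\|^2\le B^2$.

Part (i) is the hypothesis behind (3.2). Part (ii) measures approximation error only. If the model contains $\mu$, then $\eta$ can be made as small as we like by decreasing $\sigma$. The price is logarithmic, through the quantity
$$H=\frac d2\ln\Big(1+\frac{2NB^2}{\sigma^2}\Big).$$

One more quantity describes the features. Let $\omega(y)$ be the distance from $y$ to the nearest integer. Let $v=\phi(x,a)-\phi(x,a')$, where $x\sim D$ and $a,a'$ are independent draws from $\mu(\cdot\mid x)$. For $p\ge1$, let $R_p\in[1,\infty]$ be a constant such that, in every epoch and for every past,
$$\big(\mathbf E\,\omega(\langle\xi,v\rangle)^{2p}\big)^{1/p}\le R_p\,\mathbf E\,\omega(\langle\xi,v\rangle)^2\qquad\text{for all }\xi\in\mathbb R^d.\tag{3.4}$$
Section 3.5 bounds $R_p$ for common feature distributions.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds. For $\gamma\in(0,1)$, $p\ge1$ and any integer $1\le L\le N$, put*
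$$\kappa=\min\Big\{\frac H{\gamma N},\ \ 2e^{-\gamma^2L/18}+\Big(\frac{20R_pHL}{N}\Big)^p\Big\},$$
$$\zeta=\mathbf P\big[\mathrm{Bin}\big(m,(1-\gamma)^2c_{\min}\big)<T\big]+2m\kappa+5\eta\sqrt{m/\gamma}.$$
*Then*
$$\big|\mathbf E[\hat V]-V_{1:T}\big|\le\frac{T(T+1)}2\,\varepsilon+T\zeta,$$
*and the law of $h$ is within total variation distance $T\varepsilon+\zeta$ of that of a live run of $\pi$. With perfect logging, one may take $\gamma=N=0$ and keep only the first term of $\zeta$.*

The first term of $\zeta$ accounts for running out of data, which (3.2) excludes by assumption. With perfect logging, $c_{\min}>0$ and $m\to\infty$, we recover the bound (3.2) without the factor $1/(1-\varepsilon)$. The second term accounts for rounds in which conditioning makes an action too unlikely. The third is the cost of misspecification and noise. No term involves the error of an estimate of $\theta$.

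The proof rests on three lemmas, proved in Appendix A. Let $q_k^*$ be given by (3.3) with $\mu$ in place of $b$. By Bayes' rule, $q_k^*$ is the true conditional law of $a_k$ given the earlier epochs, $\ell$, $S$, the contexts of the epoch and the preceding actions. Sums over $k$ below range over all $m$ working rounds.

**Lemma 3.3.** $\sum_k\mathbf E\,\mathrm{KL}(q_k^*\|q_k)\le3m\eta^2$.

**Lemma 3.4.** *In each working round, $\mathbf E\sum_a\big((1-\gamma)\mu(a\mid x_k)-q_k^*(a)\big)_+\le\kappa$.*

Under the true law $\mathbf P$, each epoch can be generated in the following order:

1. Draw $\ell$, the contexts, and a potential reward $y_i(a)$ for every round and action.
2. Draw $S$ from its conditional law.
3. Draw the working actions one at a time from $q_k^*$, together with the $u_k$.
4. Draw the remaining actions from their conditional law.

The logged rewards are $r_i=y_i(a_i)$. Let $\mathbf P'$ be the law obtained by using $q_k$ in place of $q_k^*$ in the third step, and define
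$$W=\sum_k\sum_a\big((1-\gamma)^2\mu(a\mid x_k)-q_k(a)\big)_+ .$$

**Lemma 3.5.** *Under $\mathbf P'$, the output $h$ can be coupled with a live run $h^*$ of $\pi$ so that there are events $\mathcal E_0,\dots,\mathcal E_T$ with the following properties. Outside their union, $h=h^*$. For $t\ge1$, $\mathbf P'[\mathcal E_t]\le\varepsilon$, and on $\mathcal E_t$ the histories agree in their first $t-1$ steps. Finally,*
$$\mathbf P'[\mathcal E_0]\le\mathbf P\big[\mathrm{Bin}\big(m,(1-\gamma)^2c_{\min}\big)<T\big]+2\,\mathbf E'\min\{1,W\}.$$

*Proof of Theorem 3.2.* By the chain rule and Lemma 3.3, $\mathrm{KL}(\mathbf P\|\mathbf P')\le3m\eta^2$. The total variation distance $\tau$ between these laws is thus at most $\eta\sqrt{3m/2}$.

Since $(1-\gamma)u^2-(u-z)^2\le z^2/\gamma$ for all real $u,z$, any two distributions $P,Q$ satisfy
$$\sum_a\big((1-\gamma)P(a)-Q(a)\big)_+\le\frac1\gamma\sum_a\big(\sqrt{P(a)}-\sqrt{Q(a)}\big)^2\le\frac{\min\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}}\gamma.\tag{3.5}$$
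We also have
$$\big((1-\gamma)^2\mu-q_k\big)_+\le\big((1-\gamma)\mu-q_k^*\big)_++\big((1-\gamma)q_k^*-q_k\big)_+ .$$
Lemmas 3.3 and 3.4 now give $\mathbf E\,W\le m\kappa+3m\eta^2/\gamma$. Moreover, $\mathbf E'\min\{1,W\}\le\mathbf E\,W+\tau$.

Write $s=\eta\sqrt{m/\gamma}$. We may assume $s\le1/5$, since otherwise $\zeta\ge1$ and the claims are trivial. Then $6s^2+3\tau\le5s$, so $\mathbf P'[\mathcal E_0]+\tau\le\zeta$. On $\mathcal E_t$ with $t\ge1$, the two reward sums differ by at most $T-t+1$. Hence
$$\big|\mathbf E[\hat V]-V_{1:T}\big|\le T\tau+T\,\mathbf P'[\mathcal E_0]+\sum_{t=1}^T(T-t+1)\varepsilon,$$
which gives the bias bound. The total variation bound follows from a union bound over the same events.

With perfect logging, $q_k=q_k^*=\mu(\cdot\mid x_k)$, so $\mathbf P'=\mathbf P$ and $W=0$. Only Lemma 3.5 is then needed, and its proof allows $\gamma=N=0$. ∎

### 3.5 Finite-Sample Bound

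We next give a condition under which $R_p$ does not grow with the dimension. Write $v_{aa'}(x)=\phi(x,a)-\phi(x,a')$ and $G=\{x:\min_a\mu(a\mid x)\ge\alpha\}$.

**Assumption 3.6** (regular features). There are $A\ge1$ and $\alpha\in(0,1]$ such that, for all $a\ne a'$, $\xi\in\mathbb R^d$ and $p\ge1$,
$$\big\|\omega(\langle\xi,v_{aa'}(x)\rangle)\big\|_{2p}\le Ap\,\big\|I[x\in G]\,\omega(\langle\xi,v_{aa'}(x)\rangle)\big\|_2 ,$$
where the norms are taken over $x\sim D$.

For small $\xi$, this is a moment condition on linear functions of the features. For large $\xi$, it excludes features that lie on a lattice with only rare exceptions. The following lemma is proved in Appendix B.

**Lemma 3.7.** *Under Assumption 3.6, one can take $R_p=2A^2p^2K^{2/p}/\alpha$. The assumption holds with a universal constant $A$ in each of the following cases:*

*(i) Each $v_{aa'}(x)$ is log-concave, with any mean and covariance, and $D(G)\ge1/2$.*

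*(ii) Each $v_{aa'}(x)$ is an affine function of independent fair bits, and $D(G)=1$.*

**Theorem 3.8.** *Consider a single epoch with $\mu=\mu_\theta$ for an unknown $\theta$ with $\|\theta\|\le\Theta$. Let $c$ be constant, and suppose that Assumptions 3.1(i), 3.1(iii) and 3.6 hold, with $B,\Theta,d\ge1$. For any $\gamma,\delta\in(0,1/2]$, Algorithm 1 with suitable $N$ and $\sigma$ satisfies*
$$\big|\mathbf E[\hat V]-V_{1:T}\big|\le\frac{T(T+1)}2\,\varepsilon+\delta T$$
*and has total variation error at most $T\varepsilon+\delta$, using*
$$n=\frac{T+\sqrt{2T\ln(3/\delta)}+2\ln(3/\delta)}{(1-\gamma)^2c}+O\Big(\frac{A^2d}{\alpha\gamma^2}\,\ln^4\frac{AB\Theta KTd}{\alpha c\gamma\delta}\Big)$$
*logged rounds.*

*Proof.* Let $m$ be the first term, rounded up. By the Chernoff bound, the binomial probability in $\zeta$ is at most $\delta/3$. Take $\sigma=\delta\sqrt{\gamma/m}/(11\Theta)$. Then $\eta=\sigma\Theta/\sqrt2$ is admissible, and the last term of $\zeta$ is at most $\delta/3$.

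Finally, take $p=\ln(18Km/\delta)$ and $L=\lceil18p/\gamma^2\rceil$, so that $R_p\le2e^2A^2p^2/\alpha$. Since $H$ is logarithmic in $N$, there is an $N\ge L$ of the stated order with $N\ge20eR_pHL$. Then $\kappa\le3e^{-p}$ and $2m\kappa\le\delta/3$. Apply Theorem 3.2. ∎

When $d/\alpha$ is smaller than $T/c$ by a sufficiently large polylogarithmic factor, we can let $\gamma\to0$ slowly and obtain $n=(1+o(1))T/c$. To first order, this is what rejection sampling consumes with perfect logging.

One reserve also serves many replicates. Suppose $\varepsilon=0$, and apply the theorem with horizon $MT$ to the policy that restarts $\pi$ every $T$ steps. By Hoeffding's inequality, $\hat V/M$ is within $T\sqrt{\ln(2/\delta)/(2M)}$ of $V_{1:T}$ with probability at least $1-2\delta$.

## 4. Lower Bounds

In this section, an evaluator is any randomized function of the log with values in $[0,T]$. Truncation to $[0,T]$ never increases the error, so the bounds also apply to the mean absolute error of arbitrary estimators.

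The order $T/c$ is necessary even with perfect logging. Take one context, and log action 1 with probability $c\le1/2$ and action 0 otherwise. Action 0 always pays $1$. Action 1 pays $1$ with probability either $0$ or $1/T$, and pays $0$ otherwise. The target plays action 1 until it is first paid and then switches to action 0. Its value is $0$ in the first case and at least $T/e$ in the second, while the two logs are within total variation distance $cn/T$.

We now turn to the cost of not knowing $\theta$. Without Assumption 3.6, we can still use the bound $\kappa\le H/(\gamma N)$. For a correct model, one epoch and $\varepsilon=0$, taking $\gamma=1/2$ and $N$ proportional to $n$ gives bias of order $T\min\{1,Td/(cn)\}$, up to logarithmic factors. This rate is optimal, so the additive sample size does require a condition on the features.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. For all $n,d,T\ge1$ and $c\in(0,1/2]$, there are a model of dimension $d$ with $\|\phi\|\le1$ and a target policy such that every evaluator has bias at least*
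$$\frac{T}{C\ln^2(2nd)}\min\Big\{1,\frac{Td}{cn}\Big\}$$
*on some instance with one epoch, $\varepsilon=0$, $\mu=\mu_\theta$ and $\|\theta\|_\infty\le C\ln(2nd/c)$.*

For regular features, the exponent of $d$ in Theorem 3.8 cannot be lowered.

**Theorem 4.2.** *For each integer $j\ge2$, there is $\beta_j>0$ such that the following holds for all large $d$, all $T$ and all $n\le d^{1-1/j}$. There are a model of dimension $d$ and a target policy such that every evaluator has bias at least $\beta_jT$ on some instance with one epoch, $\mu=\mu_\theta$ and $\|\theta\|=1$. The instance satisfies the conditions of Lemma 3.7(i) with $\alpha=1/9$, and $\mathbf E_\mu[(\pi/\mu)^2]\le3$.*

By the last property, importance weighting with perfect logging would have error $O(T/\sqrt n)$ on these instances, whatever the dimension. Both theorems are proved in Appendix C.

## 5. Conclusions

The bias guarantee for replay does not require recorded action probabilities. For softmax exploration with regular features, a reserve of size nearly linear in the number of parameters replaces them, and the horizon enters the size of this reserve only logarithmically. Two questions remain open. One is whether the same guarantee can be achieved in time polynomial in $n$ and $d$. The other is whether it extends to an unknown exploration policy that adapts after every round, since our method needs a reserve in each epoch.

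## Appendix A: Proofs of Lemmas 3.3–3.5

We abbreviate $\phi_i=\phi(x_i,a_i)$.

### Proof of Lemma 3.3

Condition on the earlier epochs, so that the rounds of the current epoch are IID. Given $\ell$, the expectation of $\mathrm{KL}(q_k^*\|q_k)$ depends only on $j=\ell-k+1$. Call it $f(j)$.

Consider $\ell_0=m_e+2N$ rounds and two laws for their contexts, their actions and $S$. Contexts are drawn from $D$ under both.

- Under $P$, actions follow $\mu$ and $S=\sum\phi_i+\sigma Z$.
- Under $Q$, actions follow $\mu_\theta$ and $S=\sum\phi_i+\sigma^2\theta+\sigma Z$, with $\theta$ as in Assumption 3.1(ii).

Then $\mathrm{KL}(P\|Q)=\ell_0\,\mathbf E_x\mathrm{KL}(\mu\|\mu_\theta)+\sigma^2\|\theta\|^2/2\le\ell_0\eta^2$. Expanding the square gives
$$\Big\langle\theta,\sum\phi_i\Big\rangle-\frac{\|S-\sum\phi_i-\sigma^2\theta\|^2}{2\sigma^2}=-\frac{\|S-\sum\phi_i\|^2}{2\sigma^2}+\langle\theta,S\rangle-\frac{\sigma^2\|\theta\|^2}2 .$$
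The last two terms do not involve the actions. Given $S$ and the contexts, the successive conditional laws of the actions under $Q$ are therefore exactly those in (3.3). By the chain rule, $\sum_{j\le\ell_0}f(j)\le\ell_0\eta^2$.

Over the random choice of $\ell$, a given $j$ equals $\ell-k+1$ for some working round $k$ with probability at most $\min\{1,m_e/N\}$. The epoch thus contributes at most
$$\min\{1,m_e/N\}\,(m_e+2N)\,\eta^2\le3m_e\eta^2 .$$
Summing over epochs proves the lemma. ∎

### Proof of Lemma 3.4

Condition on the earlier epochs and on $\ell$. All mutual informations $\mathcal I$ below are conditional on the contexts and averaged over them.

*Step 1: an information bound.* Let $Y=\sum_{i\le j}\phi_i+sZ$. Given the contexts, the actions are independent, so by symmetry
$$j\,\mathcal I(a_1;Y)\le\mathcal I(a_1,\dots,a_j;Y)\le\frac d2\ln\Big(1+\frac{jB^2}{s^2}\Big).\tag{A.1}$$
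The second inequality holds because each coordinate of $Y$ has variance at most $s^2+jB^2$, conditioning reduces entropy, and Gaussians maximize entropy at a given variance.

Now $q_k^*$ is the posterior of $a_k$ given $Y_k$ and the contexts, and $Y_k$ includes at least $N$ rounds after round $k$. Adding independent terms cannot increase information, so
$$\mathbf E\,\mathrm{KL}\big(q_k^*\,\|\,\mu(\cdot\mid x_k)\big)=\mathcal I(a_k;Y_k)\le H/N .$$
Inequality (3.5) gives the first bound in $\kappa$.

*Step 2: reduction to shifts.* Write $Y_k=\phi_k+U$, and let $g$ be the density of $U$ given the contexts. Put $g_a(y)=g(y-\phi(x_k,a))$ and $\bar g=\sum_a\mu(a\mid x_k)g_a$. Then $Y_k$ has density $\bar g$, and $q_k^*(a)=\mu(a\mid x_k)g_a(Y_k)/\bar g(Y_k)$. The quantity to be bounded is therefore
$$\mathbf E\sum_a\mu(a\mid x_k)\int\big((1-\gamma)\bar g-g_a\big)_+ .$$
By convexity, it is at most $\mathbf E\,\Phi(v)$, where $v$ is distributed as in (3.4), independently of the later contexts, and
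$$\Phi(v)=\int\big((1-\gamma)g(y)-g(y-v)\big)_+dy=\sup_E\big\{(1-\gamma)\mathbf P[U\in E]-\mathbf P[U+v\in E]\big\}\le1 .$$
The probabilities in the supremum are conditional on the contexts, with $v$ fixed.

*Step 3: a single block is insensitive to most shifts.* Form $L$ disjoint blocks of $N_0=\lfloor N/L\rfloor$ later rounds, and split $\sigma Z$ into $L$ independent Gaussians of covariance $(\sigma^2/L)I_d$. Then $U$ is the sum of independent block sums $U_1,\dots,U_L$, each with its own noise, and an independent remainder. Let $f_l$ be the density of $U_l$ given its contexts. For fixed $v$, define
$$\psi(v)=\mathbf E\int\Big(\sqrt{f_1(y)}-\sqrt{f_1(y-v)}\Big)^2dy .$$

In a Hilbert space, the mean squared distance between two independent copies of a random vector is at most twice its mean squared distance to any fixed point. Given the contexts, apply this to the vector $\sqrt{f_1(\cdot-\phi(x_k,a))}$ with $a\sim\mu(\cdot\mid x_k)$, taking the square root of the mixture density as the fixed point. Squared Hellinger distance is at most KL divergence, so
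$$\mathbf E\,\psi(v)\le2\,\mathcal I(a_k;\phi_k+U_1)\le2HL/N .$$
The last step uses (A.1) and $N\le(N_0+1)L\le2N$.

Let $\chi$ be the standard complex exponential of period one. It satisfies $16\,\omega(y)^2\le|1-\chi(y)|^2\le40\,\omega(y)^2$. By Plancherel's theorem,
$$\psi(v)=\int|1-\chi(\langle\xi,v\rangle)|^2\,\nu(d\xi),$$
where the density of $\nu$ is the expected squared modulus of the Fourier transform of $\sqrt{f_1}$. The measure $\nu$ does not depend on $v$. Minkowski's integral inequality and (3.4) give
$$\|\psi(v)\|_p\le\tfrac52R_p\,\mathbf E\,\psi(v)\le5R_pHL/N .$$
By Markov's inequality,
$$\mathbf P[\psi(v)>1/4]\le(20R_pHL/N)^p.\tag{A.2}$$

*Step 4: combining the blocks.* Fix $v$ with $\psi(v)\le1/4$. Following Mineka (1973), put $o_l(y)=\min\{f_l(y),f_l(y+v)\}$, so that
$$f_l(y)\ge\tfrac12o_l(y)+\tfrac12o_l(y-v).$$
Thus, with probability $\int o_l$, the sum $U_l$ can be generated as a random vector plus $v$ times an independent fair bit. Averaged over the contexts of the block, this probability is at least $1-\sqrt{\psi(v)}\ge1/2$. The blocks are independent, so the number $M$ of blocks generated in this way dominates $\mathrm{Bin}(L,1/2)$.

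Given $M$ and everything except these bits, $U$ is a constant plus $vX$, where $X\sim\mathrm{Bin}(M,1/2)$. By the supremum formula, conditioning can only increase $\Phi$ on average. Since $\mathbf P[X=i-1]/\mathbf P[X=i]=i/(M+1-i)$, the conditional value is at most
$$\sum_i\big((1-\gamma)\mathbf P[X=i]-\mathbf P[X=i-1]\big)_+\le\mathbf P\Big[X<(M+1)\Big(\frac12-\frac\gamma4\Big)\Big]\le2e^{-\gamma^2(M+1)/8}.$$
For the last step, add one more fair bit to $X$, which is zero with probability $1/2$, and apply Hoeffding's inequality. Averaging over $M$ gives at most
$$2\Big(\frac{1+e^{-\gamma^2/8}}2\Big)^L\le2e^{-\gamma^2L/18}.$$
Together with (A.2), this is the second bound in $\kappa$. ∎

### Proof of Lemma 3.5

*Construction.* We build $h^*$ alongside $h$. In a working round $k$ with $|h^*|<T$, let $c_k$ and $\rho_k$ be the values of $c$ and $\rho$ for the history $h^*$. Put
$$\pi_k(a)=\pi(a\mid x_k,h^*),\qquad e_k(a)=\big(\rho_k\pi_k(a)-q_k(a)\big)_+,\qquad e_k=\sum_ae_k(a).$$
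Let $\mathcal F_k$ contain everything generated before $a_k$.

If $u_k\le\rho_k\pi_k(a_k)/q_k(a_k)$, set $a_k^*=a_k$. Given $\mathcal F_k$, this test fails with probability $1-\rho_k+e_k$. When it fails, set $a_k^*=a$ with probability $e_k(a)/(1-\rho_k+e_k)$ and call the round a *patch*. With the remaining probability, set $a_k^*=\bot$. If $a_k^*\ne\bot$, append $(x_k,a_k^*,y_k(a_k^*))$ to $h^*$.

Stop when $|h^*|=T$, at the end of the first epoch that contains a patch, or at the end of the log, whichever comes first. Complete $h^*$ to length $T$ by fresh interaction with $D$. Until the first patch, $h$ and $h^*$ receive the same logged events.

*The history $h^*$ is a live run.* By construction,
$$\mathbf P'[a_k^*=a\mid\mathcal F_k]=\min\{q_k(a),\rho_k\pi_k(a)\}+e_k(a)=\rho_k\pi_k(a),$$
and $\mathbf P'[a_k^*=\bot\mid\mathcal F_k]=1-\rho_k$. Although $q_k$ depends on $S$ and on later contexts, these probabilities do not.

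Condition on the earlier epochs. The pairs $(x_i,y_i)$ of the current epoch are IID. Given all of them, the probability of a sequence $(a_k^*)_k$ is the product of the factors above, and the $k$th factor is determined by $x_k$ and $(x_i,y_i,a_i^*)_{i<k}$. Hence $(x_k,y_k,a_k^*)_k$ has the law of the following sequential experiment: draw a fresh pair $(x_k,y_k)$ and, independently with probability $\rho_k$, let $\pi$ act on it.

The decision to stop because of a patch is made only between epochs, so it does not affect this description. It follows that $h^*$ has the law of a live run. It also follows that, given the earlier epochs and $(x_i,y_i,a_i^*)_{i<k}$, the context $x_k$ has law $D$.

*Counting patches.* We have $e_k\le e_k^{(1)}+e_k^{(2)}$, where
$$e_k^{(1)}=\rho_k\sum_a\big(\pi_k(a)-\mu(a\mid x_k)/c_k\big)_+,\qquad e_k^{(2)}=\sum_a\big((1-\gamma)^2\mu(a\mid x_k)-q_k(a)\big)_+ .$$
Use an extra coin to give each patch type 1 or type 2, so that a patch of type $i$ has probability at most $e_k^{(i)}$ given $\mathcal F_k$.

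For $t\ge1$, let $\mathcal E_t$ be the event that the first patch has type 1 and supplies step $t$. Let $I_{k,t}$ indicate that round $k$ is processed with $|h^*|=t-1$. Integrating over $x_k$ and using Assumption 3.1(i), we get
$$\mathbf P'[\mathcal E_t]\le\sum_k\mathbf E'\big[I_{k,t}\,e_k^{(1)}\big]\le\varepsilon\sum_k\mathbf E'[I_{k,t}\,\rho_k]\le\varepsilon,$$
because the last sum is the expected number of rounds that supply step $t$.

Let $\mathcal E_0$ be the event that either some patch has type 2, or there is no patch and the log supplies fewer than $T$ steps. In the sequential experiment, $\rho_k\ge(1-\gamma)^2c_{\min}$. The second possibility therefore has at most the stated binomial probability.

For the first possibility, note that $e_k^{(2)}$ is $\mathcal F_k$-measurable and $\sum_ke_k^{(2)}=W$. The rounds with $\sum_{i\le k}e_i^{(2)}\le1$ contain at most $\mathbf E'\min\{1,W\}$ patches of type 2 in expectation. Other rounds exist with probability $\mathbf P'[W>1]\le\mathbf E'\min\{1,W\}$. This gives the bound on $\mathbf P'[\mathcal E_0]$. Outside all the events, there is no patch and the log supplies $T$ steps, so $h=h^*$. ∎

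## Appendix B: Proof of Lemma 3.7

Fix $\xi$ and write $\omega_{aa'}=\omega(\langle\xi,v_{aa'}(x)\rangle)$. The function $\omega$ is even and subadditive. For $x\in G$ and $a\ne a'$, it follows that
$$\omega_{aa'}^2\le2\sum_i\mu(i\mid x)\big(\omega_{ai}^2+\omega_{a'i}^2\big)\le\frac2\alpha\sum_{i,j}\mu(i\mid x)\mu(j\mid x)\,\omega_{ij}^2 .$$
Thus $\mathbf E\big[I[x\in G]\,\omega_{aa'}^2\big]\le(2/\alpha)\,\mathbf E\,\omega(\langle\xi,v\rangle)^2$. By Assumption 3.6,
$$\mathbf E\,\omega(\langle\xi,v\rangle)^{2p}\le\sum_{a\ne a'}\mathbf E\,\omega_{aa'}^{2p}\le K^2(Ap)^{2p}\Big(\frac2\alpha\,\mathbf E\,\omega(\langle\xi,v\rangle)^2\Big)^p,$$
which is the first claim. For the two cases, put $X=\langle\xi,v_{aa'}(x)\rangle$.

(i) After subtracting an integer, $X$ is log-concave with mean $w\in[-1/2,1/2]$ and standard deviation $s$. The case $s=0$ is immediate. Otherwise, $X$ has a unimodal density bounded by $1/s$, and $\|X-w\|_{2p}\le Cps$ for a universal $C\ge1$ (Lovász and Vempala, 2007, Section 5). Hence
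$$\|\omega(X)\|_{2p}\le Cp\min\{1,|w|+s\}.\tag{B.1}$$
If $|w|\ge4s$, Chebyshev's inequality gives $\omega(X)\ge|w|/2$ with probability at least $3/4$.

If $|w|<4s$, we use unimodality: the density sums to at most $1+1/s$ over any translate of $\mathbb Z$. So $\mathbf P[\omega(X)\le u]\le2u(1+1/s)$, and $\omega(X)\ge\min\{1,s\}/16$ with probability at least $3/4$.

In both cases, the event meets $G$ with probability at least $1/4$. Therefore $\|I[x\in G]\,\omega(X)\|_2$ is at least a universal constant times $\min\{1,|w|+s\}$, as required.

(ii) Write $X=w+\sum_iw_i\epsilon_i$ with independent fair signs $\epsilon_i$. Changing $w_i$ by $1/2$ changes $X$ by $1/2$ modulo $1$, which can be absorbed into $w$. We may thus assume $|w_i|\le1/4$ and $|w|\le1/2$. With $s^2=\sum_iw_i^2$, Khintchine's inequality gives (B.1).

For $|y|\le1/2$ we have $\operatorname{Re}\chi(y)\le1-8y^2$, and $\operatorname{Re}\chi(w_i)\ge0$. Hence
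$$20\,\mathbf E\,\omega(X)^2\ge1-\operatorname{Re}\chi(w)\prod_i\operatorname{Re}\chi(w_i)\ge1-e^{-8(w^2+s^2)},$$
which is the matching lower bound. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2

Both proofs construct two priors on instances. Suppose that their mean values of $V_{1:T}$ differ by $\Delta$, and that the induced laws of the log are at total variation distance $\tau$. Then every evaluator has bias at least $(\Delta-T\tau)/2$ on some instance.

### Proof of Theorem 4.1

Let $L=O(\ln(2nd))$ be a positive integer with $2^L\ge9600\,ndL^2$, and put
$$s=\frac1{200L^2}\min\Big\{\frac1n,\frac c{Td}\Big\},\qquad \bar P=\frac{ds}c .$$
Then $L^2T\bar P\le1/200$.

*Instances.* The contexts are $0,1,\dots,d$ and the actions are $0,1$. Let $b$ be uniform. Let $\phi(i,1)$ be the $i$th unit vector for $i\ge1$, and let $\phi=0$ otherwise. In context $0$, action $a$ pays $1-a$. For $i\ge1$ and a parameter $w_i\in[0,8L^2]$, the logged triples
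$$(i,0,0),\qquad(i,1,1),\qquad(i,1,0)$$
have probabilities $s(1-c)/c$, $s$ and $sw_i$, respectively. Context $0$ takes the remaining probability, so $1-D(0)\le5L^2\bar P\le1/40$. The exploration policy is $\mu_\theta$ with $e^{\theta_i}=(1+w_i)c/(1-c)$, and $\mu(1\mid i)\ge c$.

The target always plays action 1 in contexts $i\ge1$. In context $0$, it plays action 1 until it has received a positive reward, and action 0 afterward. Thus $\varepsilon=0$. In each step, the target is paid in a context $i\ge1$ with probability
$$P=s\sum_{i=1}^d\Big(1+\frac{1-c}{c\,(1+w_i)}\Big)\le\bar P .$$
Hence $V_{1:T}=TP+D(0)\sum_{t=1}^T\big(1-(1-P)^{t-1}\big)$, which gives
$$0\le\frac{T(T+1)}2P-V_{1:T}\le\frac{T^3\bar P^2}6+\frac{5L^2T^2\bar P^2}2\le\frac{T^2\bar P}{24}.\tag{C.1}$$

*Priors.* Suppose that a polynomial of degree at most $L$ approximates $1/(1+w)$ within $\beta$ on $[0,8L^2]$. By Markov's inequality for polynomials, its derivative there is at most $(1/2+\beta)/4$ in absolute value. Comparing its values at $0$ and $1$ gives $1/2-2\beta\le(1/2+\beta)/4$, so $\beta\ge1/6$.

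We use the following duality (see Wu and Yang, 2016). For a continuous function on a compact interval, there are two distributions with equal moments up to order $L$ under which the means of the function differ by twice its best uniform approximation error of degree $L$. Draw the $w_i$ IID from one or the other of these distributions. The mean values of $P$ then differ by at least $\bar P/6$. By (C.1), $\Delta\ge T^2\bar P/24$.

*Distance between the logs.* Change the prior of one $w_i$ at a time, conditioning on the others. Merge the triple $(i,1,0)$ with context $0$. The merged cell has probability at least $1/2$, and the law of the merged log does not depend on $w_i$.

Each of the $n'\le n$ rounds in this cell equals $(i,1,0)$ independently, with a probability $y\le2/(25n)$ proportional to $w_i$. The law of these indicators is $(\delta_0+y(\delta_1-\delta_0))^{\otimes n'}$. As a polynomial in $y$, its term of degree $l$ has $\ell_1$ norm at most $(2ny)^l\le(4/25)^l$. Terms with $l\le L$ have the same mean under both priors, so each change costs at most $2^{-L}$ in total variation.

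Therefore $\tau\le d2^{-L}\le T\bar P/48$, and the bias is at least $T^2\bar P/96$. Substituting the value of $\bar P$ proves the theorem. ∎

### Proof of Theorem 4.2

*Instances.* Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. Let the logged action be a fair bit, with $x\sim\mathcal N(0,I_d)$ given $a=1$ and $x\sim\mathcal N(\theta,I_d)$ given $a=0$. Then
$$\mu(0\mid x)/\mu(1\mid x)=e^{\langle\theta,x\rangle-1/2},$$
so $\mu$ is log-linear with $\phi(x,0)=x$ and $\phi(x,1)=0$. The Hessian of the log density of $x$ is $-I_d+\mu(0\mid x)\mu(1\mid x)\theta\theta^\top$, so $x$ is log-concave. With probability above $1/2$ we have $|\langle\theta,x\rangle-1/2|\le2$, in which case both actions have probability at least $1/9$. The target always plays action 1, and $\mathbf E_\mu[(\pi/\mu)^2]=(3+e)/2\le3$.

Let $z$ be standard normal. Since $e^{z-1/2}$ is not a polynomial, the Hahn–Banach theorem gives a function $g$ with $|g|\le1$ such that $\mathbf E[g(z)z^i]=0$ for $0\le i<j$ and
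$$\beta:=\mathbf E\,g(z+1)=\mathbf E\big[g(z)e^{z-1/2}\big]>0 .$$
Action 0 pays nothing. Action 1 pays a Bernoulli reward with mean $1/2$ under the first prior and mean $(1+g(\langle\theta,x\rangle))/2$ under the second. Then $\Delta=\beta T/4$. It remains to show that $\tau\to0$ as $d\to\infty$.

*Distance between the logs.* Condition on the actions and on the contexts of the rounds with $a=0$. These have the same law under both priors. Under the first prior, the law of the remaining data does not depend on $\theta$.

Let $\theta,\theta'$ be independent draws from the posterior, and put $u=\langle\theta,\theta'\rangle$. The Hermite expansion of $g$ starts at degree $j$ or higher, so $|\mathbf E\,g(\langle\theta,x\rangle)g(\langle\theta',x\rangle)|\le|u|^j$ for $x\sim\mathcal N(0,I_d)$. The expected conditional chi-square divergence of the second law from the first is therefore at most $\mathbf E\,e^{n|u|^j}-1$.

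Given only the actions, the products $\theta_i\theta_i'\in\{\pm1/d\}$ are independent. Their means are $d^{-1}\,\mathbf E\tanh^2(\Sigma_i/\sqrt d)$, where $\Sigma_i$ is the sum of the $i$th coordinates of the contexts with $a=0$. Since $\mathbf E\,\Sigma_i^2\le n+n^2/d\le2n$, the mean $\bar u$ of $u$ lies in $[0,2n/d]$. Moreover, $u-\bar u$ is sub-Gaussian with variance proxy $1/d$. Using $|u|^j\le(2\bar u)^j+4(u-\bar u)^2$, we obtain
$$\mathbf E\,e^{n|u|^j}\le e^{n(4n/d)^j}(1-8n/d)^{-1/2}.$$
For $n\le d^{1-1/j}$, the right-hand side tends to $1$ uniformly in $n$. Hence $\tau\to0$, and we may take $\beta_j=\beta/16$. ∎

## References

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.* 43.

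Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *COLT*.

Block, A. and Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.

Dudík, M., Erhan, D., Langford, J. and Li, L. (2012). Sample-efficient nonstationary policy evaluation for contextual bandits. In *UAI*.

Dudík, M., Erhan, D., Langford, J. and Li, L. (2014). Doubly robust policy evaluation and optimization. *Statist. Sci.* 29, 485–511.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

Leviathan, Y., Kalman, M. and Matias, Y. (2023). Fast inference from transformers via speculative decoding. In *ICML*.

Li, L., Chu, W., Langford, J. and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In *WSDM*.

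Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2015). The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. In *AAAI*.

Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. In *AAAI*.

Mineka, J. (1973). A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete* 25.

Praharaj, S., Chang, C.-Y., Khamaru, K. and Zhang, K. W. (2026). Bandit simulation for average reward inference. arXiv:2606.00913.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *J. Amer. Statist. Assoc.* 79.

Rosenbaum, P. R. (1987). Model-based direct adjustment. *J. Amer. Statist. Assoc.* 82.

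Shin, S., Pang, J. and Jun, K.-S. (2026). Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Strehl, A., Langford, J., Li, L. and Kakade, S. (2010). Learning from logged implicit exploration data. In *NIPS*.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. Preprint.
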